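\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Neural Oscillators are Universal without Oscillating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural oscillators are second-order neural ODEs that underlie several sequence
models and analog learning devices. Lanthaler, Rusch and Mishra proved that they
approximate every causal and continuous operator, uniformly on compact sets of
input signals. We give a short proof of this theorem. With the recurrent weights
set to zero, each layer is an explicit double integral, and three such layers
suffice: the first produces a clock, the second measures the distance from the
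past of the input to finitely many reference signals, and the third interpolates.
The argument uses no Fourier analysis and no estimates for differential equations,
and it applies to every continuous non-polynomial activation. A brief supplement
covers nonlinear polynomial activations, which the original proof does not reach.
\end{abstract}

\section{Introduction}

Second-order dynamics has become a common design principle in machine learning.
The recurrent networks \emph{CoRNN} \cite{cornn} and \emph{UnICORNN}
\cite{unicornn} and the state-space model \emph{LinOSS} \cite{linoss} all
discretize systems of forced oscillators, and such systems have also been proposed
as \emph{physical neural networks} \cite{wright}. The basic result on their
expressive power is due to Lanthaler, Rusch and Mishra \cite{LRM}, who introduced
\emph{neural oscillators} and showed that they are universal among causal and
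continuous operators.

The proof in \cite{LRM} works in the frequency domain. A harmonic oscillator
computes a windowed sine transform of its forcing, and the past of the forcing is
recovered from finitely many such transforms by mollification, Fourier inversion
and quadrature. A Gronwall estimate transfers this to nonlinear neurons. Finally,
banks of oscillators are made to produce time delays, and these are combined into
finite differences which undo the two integrations performed by a layer. Later
work keeps the sine transform. The universality theorem of \cite{linoss} builds on
it, and the authors of \cite{huang} make the reconstruction quantitative, in both
cases for models with a nonlinear read-out. Related theorems for other
architectures go back to Boyd and Chua \cite{BC}; see also \cite{MS} and, for
first-order recurrent networks, the recent work \cite{AOR}.

How much of this machinery does the theorem require? It turns out that the network
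need not reconstruct its input, since it is enough to \emph{tell different pasts
apart}. Nor does it need to differentiate, since we can \emph{differentiate the
target} beforehand. These two observations lead to the following.
\begin{itemize}
\item We prove the universality theorem of \cite{LRM} from three short lemmas. The
only approximation theorem we quote is the classical one for shallow networks,
which \cite{LRM} also uses.
\item The network has three layers, as in \cite{LRM}, but all its \emph{recurrent
weights vanish}, and the activation can be any continuous non-polynomial function.
\item The hypotheses of \cite{LRM} also admit polynomial activations, to which the
classical theorem does not apply. We show that universality holds for all of them
except the identity, for which it is false.
\end{itemize}

\section{Neural Oscillators}

\paragraph{Multi-layer neural oscillators.}
Fix $T>0$ and an activation $\sigma:\R\to\R$, acting componentwise. Following
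\cite{LRM}, a \textbf{multi-layer neural oscillator} sends an input
$u:[0,T]\to\R^p$ to the output $z:[0,T]\to\R^q$ determined by
\begin{equation}\label{eq:net}
\left\{
\begin{aligned}
y^0&=u,\\
\ddot y^\ell&=\sigma\big(w^\ell\odot y^\ell+V^\ell y^{\ell-1}+b^\ell\big),
\qquad y^\ell(0)=\dot y^\ell(0)=0,\qquad \ell=1,\dots,L,\\
z&=Ay^L+c.
\end{aligned}\right.
\end{equation}
Here $y^\ell(t),w^\ell,b^\ell\in\R^{m_\ell}$,
$V^\ell\in\R^{m_\ell\times m_{\ell-1}}$ with $m_0=p$, $A\in\R^{q\times m_L}$,
$c\in\R^q$, and $\odot$ is the componentwise product. We call $w^\ell$ the
\emph{recurrent weights}. The general neural oscillators of \cite{LRM} contain
\eqref{eq:net} as a special case, so they inherit its universality.

\subsection{Examples of Neural Oscillators}

\paragraph{Double integrator.}
Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm on
$[0,T]$, and $(k*f)(t)=\int_0^tk(s)f(t-s)\,ds$. For continuous $f$, the solution
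of $\ddot y=f$, $y(0)=\dot y(0)=0$, is
\[
Jf(t):=\int_0^t(t-s)f(s)\,ds .
\]
Since $J$ is convolution with the function $t\mapsto t$, we have
\begin{equation}\label{eq:J}
\|Jf\|\le\tfrac{T^2}{2}\|f\|,\qquad J(k*f)=(Jk)*f=k*(Jf).
\end{equation}
If $w^\ell=0$, then layer $\ell$ of \eqref{eq:net} is given by the formula
$y^\ell=J\sigma(V^\ell y^{\ell-1}+b^\ell)$. In particular, it exists on all of
$[0,T]$.

\paragraph{Clock.}
A constant forcing gives $J1=t^2/2$. The time can be read off from this signal by
the continuous function
\begin{equation}\label{eq:clock}
\kappa(a):=\min\big(T,\sqrt{2|a|}\big),\quad a\in\R,
\qquad\text{for which}\quad \kappa(t^2/2)=t\ \text{ on }[0,T].
\end{equation}

\section{Universality of Neural Oscillators}

\subsection{Setting}

\paragraph{Signals and operators.}
Let $C_0([0,T];\R^n)$ be the space of continuous functions that vanish at $t=0$,
with the norm $\|\cdot\|$. An operator $\Phi$ on signals is \textbf{causal} if
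$\Phi(u)(t)=\Phi(v)(t)$ whenever $u=v$ on $[0,t]$. Throughout,
$K\subset C_0([0,T];\R^p)$ is compact and nonempty. If $F:K\to C([0,T];\R^n)$ is
continuous, then $(u,t)\mapsto F(u)(t)$ is continuous on the compact set
$K\times[0,T]$, and hence bounded and uniformly continuous.

\paragraph{Shallow networks.}
We use the following result of \cite{LLPS} (see also \cite[Theorem 3.1]{pinkus}),
applied to each output component. \emph{Let $\sigma$ be continuous and not a
polynomial. For every continuous $G:\R^n\to\R^{n'}$, compact $B\subset\R^n$ and
$\eta>0$, there are matrices $\Sigma,\Lambda$ and a vector $\gamma$ such that}
\begin{equation}\label{eq:uat}
|G(\xi)-\Sigma\sigma(\Lambda\xi+\gamma)|\le\eta,\qquad\forall\,\xi\in B.
\end{equation}

\subsection{Universal approximation Theorem}

\begin{theorem}[Universality; cf.\ {\cite[Theorem 3.1]{LRM}}]\label{thm:main}
Let $\sigma\in C^\infty(\R)$ satisfy $\sigma(0)=0$ and $\sigma'(0)=1$, and suppose
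that $\sigma$ is not the identity. Let
$\Phi:C_0([0,T];\R^p)\to C_0([0,T];\R^q)$ be causal and continuous, let
$K\subset C_0([0,T];\R^p)$ be compact, and let $\epsilon>0$. Then there is a
multi-layer neural oscillator \eqref{eq:net} whose output satisfies
\[
\sup_{t\in[0,T]}|\Phi(u)(t)-z(t)|\le\epsilon,\qquad\forall\,u\in K.
\]
Moreover, for every continuous $\sigma$ that is not a polynomial, this holds with
$L=3$ and $w^1=w^2=w^3=0$.
\end{theorem}

\begin{remark}
The identity is not explicitly excluded in \cite{LRM}, but it has to be. For
$\sigma(x)=x$ the output $z_u$ is affine in $u$, so $z_v+z_{-v}-2z_0=0$. Take
$q=1$, $\Phi(u)(t)=|u(t)|$ and $K=\{0,v,-v\}$ with $v\ne0$. Then an error of at
most $\epsilon$ forces $2\|v\|=\|\Phi(v)+\Phi(-v)-2\Phi(0)\|\le4\epsilon$. Thus
Theorem \ref{thm:main} covers every activation of \cite{LRM} for which the
conclusion is true.
\end{remark}

\subsection{Outline of the Proof}

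We state the three lemmas here. They are proved in full, and combined, in
\textbf{SM} \ref{sm:proof}.

\paragraph{The target is nearly a double integral.}
The last layer of our network integrates twice. To compensate, we smooth the
target in time and take its second derivative. A one-sided kernel does this
without looking into the future.

\begin{lemma}\label{lem:smooth}
Let $F:K\to C_0([0,T];\R^n)$ be continuous and $\epsilon>0$. There is a continuous
$k:[0,T]\to\R$ such that $\|F(u)-J(k*F(u))\|\le\epsilon$ for all $u\in K$.
\end{lemma}

\paragraph{Causal operators are nearly functions of finitely many distances.}
It remains to produce the causal operator $u\mapsto k*\Phi(u)$ as the acceleration
of the output. To compare the pasts of two inputs at time $t$, we use
\begin{equation}\label{eq:d}
d_t(u,v):=\big(J|Ju-Jv|\big)(t)=\int_0^t(t-s)\,|Ju(s)-Jv(s)|\,ds .
\end{equation}
This distance is chosen because it consists of two double integrals, so that two
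layers can compute it. It is much weaker than the supremum distance, but on a
compact set that does not matter.

\begin{lemma}\label{lem:interp}
Let $\Psi:K\to C([0,T];\R^q)$ be causal and continuous, and $\epsilon>0$. There
are $u_1,\dots,u_N\in K$ and a continuous $G:\R^{1+N}\to\R^q$ such that
\[
\big|\Psi(u)(t)-G\big(t^2/2,\,d_t(u,u_1),\dots,d_t(u,u_N)\big)\big|\le\epsilon,
\qquad\forall\,u\in K,\ t\in[0,T].
\]
\end{lemma}

\paragraph{Neural oscillators approximate cascades of double integrals.}
Given continuous maps $G_\ell:\R^{n_{\ell-1}}\to\R^{n_\ell}$ with $n_0=p$, acting
on signals pointwise in time, we define the \textbf{cascade}
\begin{equation}\label{eq:cascade}
x^0=u,\qquad x^\ell=J\,G_\ell(x^{\ell-1}),\qquad \ell=1,\dots,L.
\end{equation}

\begin{lemma}\label{lem:cascade}
Let $\sigma$ be continuous and not a polynomial. For every cascade
\eqref{eq:cascade} and $\epsilon>0$, there is an $L$-layer oscillator
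\eqref{eq:net} with all $w^\ell=0$ such that $\|x^L-z\|\le\epsilon$ for all
$u\in K$.
\end{lemma}

\paragraph{Combining the ingredients.}
Lemmas \ref{lem:smooth} and \ref{lem:interp} show that $\Phi$ is close to the
three-step cascade
\[
u\ \longmapsto\ \big(t^2/2,\,Ju\big)\ \longmapsto\
\big(t^2/2,\,d_t(u,u_1),\dots,d_t(u,u_N)\big)\ \longmapsto\ JG(\cdots),
\]
and Lemma \ref{lem:cascade} turns this cascade into a network. The activation
enters only in that last step. For polynomial $\sigma$, a substitute for Lemma
\ref{lem:cascade} is proved in \textbf{SM} \ref{sm:poly}.

\section{Discussion}

We have shown that the universality of neural oscillators follows from compactness
and the approximation property of shallow networks. For activations such as
$\tanh$ and $\sin$, which are the ones treated by the proof in \cite{LRM}, the
whole argument is \textbf{SM} \ref{sm:proof}. The sine transform, its inversion,
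the linearization of the dynamics and the emulation of delays all drop out. In
particular, universality does not depend on oscillation. Similarly, it was found
in \cite{LLS} that Fourier neural operators remain universal when a single spatial
average replaces their Fourier modes.

Several ingredients are borrowed. A clock proportional to $t^2$, and a layer with
$w=0$ that stores a shallow network in its acceleration, already appear in
\cite{LRM}. Applying a static nonlinearity to features that separate input
histories is the strategy of \cite{BC,MS}. The weights in the proof of Lemma
\ref{lem:interp} are those of the classical Leray--Schauder projection, and such
partitions of unity have been used for operator learning in \cite{pca,zappala}. In
\textbf{SM} \ref{sm:poly} we reprove the small-amplitude linearization of
\cite[Lemma 3.6]{LRM}, obtain monomials by differentiating in the weights as in
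\cite{LLPS}, and compensate for a polynomial activation by depth as in \cite{KL}.
What we add is the transfer of the two derivatives to the target, and the distance
\eqref{eq:d}, which the architecture can compute directly.

Like the original, our argument is qualitative. The number of reference signals is
a covering number of $K$ and may be very large, so the construction is not meant
to be efficient. For error bounds in a related architecture we refer to
\cite{huang}. Nothing here bears on the advantages of oscillatory dynamics for
training \cite{cornn,unicornn}.

\appendix
\newpage
\begin{center}
\textbf{Supplementary Material for:}\\
Neural Oscillators are Universal without Oscillating
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{sm:proof}

\subsection{Proof of Lemma \ref{lem:smooth}}

\begin{proof}
Extend $F(u)$ by zero to negative times. Since $F(u)(0)=0$, the map
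$(u,t)\mapsto F(u)(t)$ is continuous, hence uniformly continuous, on
$K\times[-T,T]$. So there is $h\in(0,T)$ such that
$|F(u)(t)-F(u)(t-s)|\le\epsilon$ for all $u\in K$, $t\in[0,T]$ and $s\in[0,h]$.
Take a smooth $\rho\ge0$ with support in $(0,h)$ and integral one, and set
$k=\ddot\rho$. Then $Jk=\rho$, and \eqref{eq:J} gives
\[
J(k*F(u))(t)=\int_0^h\rho(s)\,F(u)(t-s)\,ds .
\]
This is an average of values that lie within $\epsilon$ of $F(u)(t)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:interp}}

\begin{proof}
\textbf{Step 1: (Separation)}
If $d_t(u,v)=0$, then $u=v$ on $[0,t]$. For $t=0$ this holds because
$u(0)=v(0)=0$. For $t>0$, the integrand in \eqref{eq:d} is continuous and
non-negative, so $Ju=Jv$ on $[0,t]$, and we differentiate twice. By causality, the
continuous function $(u,v,t)\mapsto d_t(u,v)$ is therefore positive on the compact
set
\[
\big\{(u,v,t)\in K\times K\times[0,T]\,:\,|\Psi(u)(t)-\Psi(v)(t)|\ge\epsilon\big\}.
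\]
Hence there is $\delta>0$ such that, for all $u,v\in K$ and $t\in[0,T]$,
\begin{equation}\label{eq:sep}
d_t(u,v)<2\delta\quad\Longrightarrow\quad|\Psi(u)(t)-\Psi(v)(t)|<\epsilon .
\end{equation}

\textbf{Step 2: (Interpolation)}
By \eqref{eq:J}, $d_t(u,v)\le\frac{T^4}{4}\|u-v\|$. Since $K$ is compact, we can
thus choose $u_1,\dots,u_N\in K$ with $\min_jd_t(u,u_j)\le\delta$ for all $u\in K$
and $t\in[0,T]$. With $\theta(r):=\max(2\delta-r,0)$ and $\kappa$ from
\eqref{eq:clock}, define the continuous map
\[
G(a,r_1,\dots,r_N):=
\frac{\sum_j\theta(r_j)\,\Psi(u_j)(\kappa(a))}
     {\max\big(\delta,\ \sum_j\theta(r_j)\big)} .
\]
Evaluate it at $a=t^2/2$ and $r_j=d_t(u,u_j)$. Then $\kappa(a)=t$, and
$\theta(r_j)\ge\delta$ for at least one $j$. So the value of $G$ is a convex
combination of those $\Psi(u_j)(t)$ for which $d_t(u,u_j)<2\delta$. By
\eqref{eq:sep}, each of them lies within $\epsilon$ of $\Psi(u)(t)$.
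\end{proof}

\subsection{Proof of Lemma \ref{lem:cascade}}\label{sm:cascade}

\begin{proof}
We use induction on $L$. For $L=0$, take $z=y^0=u$. For $L\ge1$, write
$x=x^{L-1}$ and $G=G_L$, and put $\eta=\epsilon/T^2$. The values of $x$ are
bounded by some $R$, uniformly in $u\in K$. Choose $\Sigma,\Lambda,\gamma$ as in
\eqref{eq:uat} for the closed ball $B$ of radius $R+1$ about the origin. Since $G$
is uniformly continuous on $B$, the induction hypothesis provides an oscillator
with $L-1$ layers whose output $\tilde x=\tilde Ay^{L-1}+\tilde c$ takes values in
$B$ and satisfies $\|G(x)-G(\tilde x)\|\le\eta$, for all $u\in K$.

Append a layer with $w^L=0$, $V^L=\Lambda\tilde A$ and
$b^L=\Lambda\tilde c+\gamma$, so that $y^L=J\sigma(\Lambda\tilde x+\gamma)$. The
output $z=\Sigma y^L$ satisfies
\[
\|x^L-z\|=\big\|J\big[G(x)-\Sigma\sigma(\Lambda\tilde x+\gamma)\big]\big\|
\le\tfrac{T^2}{2}(\eta+\eta)=\epsilon. \qedhere
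\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Apply Lemma \ref{lem:smooth} to $F=\Phi|_K$ to obtain $k$. The operator
$\Psi(u):=k*\Phi(u)$ is causal and continuous, so Lemma \ref{lem:interp} provides
$u_1,\dots,u_N$ and $G$. For $a\in\R$ and $\xi\in\R^p$, set
\[
G_1(\xi)=(1,\xi),\qquad
G_2(a,\xi)=\big(1,\ |\xi-Ju_1(\kappa(a))|,\ \dots,\ |\xi-Ju_N(\kappa(a))|\big),
\qquad G_3=G.
\]
These maps are continuous, and their cascade \eqref{eq:cascade} is
\[
x^1(t)=\big(t^2/2,\,Ju(t)\big),\qquad
x^2(t)=\big(t^2/2,\,d_t(u,u_1),\dots,d_t(u,u_N)\big),\qquad
x^3=JG(x^2).
\]
If $\sigma$ is not a polynomial, Lemma \ref{lem:cascade} gives a three-layer
oscillator, with vanishing recurrent weights, such that $\|x^3-z\|\le\epsilon$ on
$K$. If $\sigma$ is a polynomial, then its degree is at least two, and Lemma
\ref{lem:poly} below gives an oscillator with the same bound. In both cases, for
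all $u\in K$,
\[
\|\Phi(u)-z\|\le\|\Phi(u)-J\Psi(u)\|+\big\|J[\Psi(u)-G(x^2)]\big\|+\|x^3-z\|
\le\big(2+\tfrac{T^2}{2}\big)\epsilon .
\]
As $\epsilon>0$ was arbitrary, the theorem follows.
\end{proof}

\section{Polynomial activation functions}\label{sm:poly}

This section is needed only when $\sigma$ is a polynomial, so that \eqref{eq:uat}
is unavailable. Here we allow more layers and nonzero recurrent weights.

\begin{lemma}\label{lem:poly}
Let $\sigma$ be a polynomial of degree at least two with $\sigma(0)=0$ and
$\sigma'(0)=1$. For every cascade \eqref{eq:cascade} and $\epsilon>0$, there is an
oscillator \eqref{eq:net}, of some depth, such that $\|x^L-z\|\le\epsilon$ for all
$u\in K$.
\end{lemma}

\begin{proof}
Call a continuous map $F:K\to C([0,T];\R^n)$ \emph{reachable} if it is a uniform
limit of outputs of oscillators \eqref{eq:net}, of any depths $\ge0$, whose
solutions exist on $[0,T]$ for all $u\in K$. The input $u$ is reachable, and so
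are affine images and uniform limits of reachable maps. Let $F$ be reachable.

\textbf{Step 1: ($JQ(F)$ is reachable for polynomial maps $Q$ of degree $\le2$)}
Choose $\beta\in\R$ with $\sigma(\beta)\sigma'(\beta)\sigma''(\beta)\ne0$. For a
multi-index $|\nu|\le2$, the function
$\partial_\lambda^\nu\sigma(\lambda\cdot\xi+\beta)|_{\lambda=0}
=\sigma^{(|\nu|)}(\beta)\,\xi^\nu$
is a locally uniform limit of difference quotients in $\lambda$, and these are
shallow networks in $\xi$. Hence \eqref{eq:uat} holds for $G=Q$, and the induction
step of \textbf{SM} \ref{sm:cascade} applies with $x=F$.

\textbf{Step 2: ($k*F$ is reachable for continuous $k$)}
We have $\|k*f\|\le\sqrt T\,\|k\|_{L^2}\|f\|$, and the functions
$\sin(j\pi t/T)$, $j\ge1$, are complete in $L^2(0,T)$. So we may replace $F$ by an
oscillator output, bounded by some $M$ for all $u\in K$, and replace $k$ by a
finite linear combination of kernels $k_\omega(t)=\sin(\omega t)/\omega$. The
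neurons of a layer do not interact. It therefore suffices to approximate
$k_\omega*x$, for one component $x$ of that output, by a multiple of a single
neuron in the next layer.

For small $\alpha>0$, take the neuron $\ddot y=\sigma(-\omega^2y+\alpha x)$. Write
$\sigma(\xi)=\xi+g(\xi)$, where $|g(\xi)|\le C\xi^2$ for $|\xi|\le1$. By variation
of constants, $Y=y/\alpha$ satisfies
\[
Y-k_\omega*x=\alpha^{-1}\,k_\omega*g\big(\alpha(x-\omega^2Y)\big).
\]
Put $R=T^2M+1$ and $D=M+\omega^2R$, and suppose that $\alpha D\le1$ and
$CT^2D^2\alpha<1$. Since $|k_\omega|\le T$, on any interval $[0,t]$ on which the
solution exists and $|Y|\le R$, we get
\[
|Y-k_\omega*x|\le CT^2D^2\alpha<1,\qquad\text{and hence}\qquad|Y|<R.
\]
Thus $|Y|$ never reaches $R$, the solution exists on $[0,T]$, and the estimate
holds throughout. Now let $\alpha\to0$.

\textbf{Step 3: (Conclusion)}
Suppose also that $F(u)(0)=0$ for all $u\in K$, and let $Q$ have degree $\le2$
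with $Q(0)=0$. By Lemma \ref{lem:smooth} and \eqref{eq:J}, $Q(F)$ is a uniform
limit of maps $k*JQ(F)$. So it is reachable by Steps 1 and 2, and it again
vanishes at $t=0$. Every polynomial map $P$ with $P(0)=0$ is a composition of such
maps $Q$: repeatedly append the product of two coordinates, and finish with a
linear map. Hence $P(F)$ is reachable.

For continuous $G$, the Weierstrass theorem now shows that $G(F)-G(0)$, and
therefore $G(F)$, is reachable. By Step 1 with $Q$ the identity, so is $JG(F)$.
Every $x^\ell$ in \eqref{eq:cascade} vanishes at $t=0$, so induction on $\ell$
shows that $x^L$ is reachable.
\end{proof}

\end{document}
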